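\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\begin{document}

\title{On the Convergence of an Asymptotic Series of Ramanujan}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A series of Ramanujan, as extended by Yu, expands $E\phi(U_x)$ for large $x$, where $U_x$ is a convolution family of nonnegative random variables with mean $x$ and an exponential moment. We ask when this series, arranged in decreasing powers of $x$, converges. Among nondegenerate families, it converges for both $\sqrt x$ and $\log x$ only when the Laplace exponent is, up to scale, the Lambert $W$ function. We find all the sets of exponents $\alpha$ for which the series of $x^\alpha$ (of $x^\alpha\log x$ if $\alpha=0,1,\ldots$) can converge. For functions $\phi$ with a convergent expansion in powers and logarithms at infinity, we show that convergence for a lattice family forces $\phi$ to be rational, and we list all cases of convergence for bounded families and for the Poisson, negative binomial and gamma families.
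\end{abstract}

\section{Ramanujan's Series}

Let $U_x$, with $x$ in an unbounded subset of $(0,\infty)$, be nonnegative random variables such that
\begin{equation}
\label{family}
Ee^{-sU_x}=e^{-x\psi(s)},\quad s>-\delta,
\end{equation}
where $\delta>0$ and $\psi$ do not depend on $x$, and $\psi'(0)=1$. We call this a {\it family}, and always assume that it is nondegenerate, i.e., $\psi''(0)<0$. The central moment $\mu_n(x)=E(U_x-x)^n$ is a polynomial in $x$ of degree at most $n/2$. Entry 10 in Chapter 3 of Ramanujan's second notebook (see Berndt \cite{B}) concerns the Poisson family. Yu's extension (\cite{Y}, Theorem 2) contains the following statement.

\begin{theorem}[Yu]
\label{yu}
Let $\phi$ be a Borel function on $[0,\infty)$, bounded in absolute value by a polynomial and smooth for large $x$. Suppose that, for some real $\gamma$, we have $\phi^{(n)}(x)=O(x^{\gamma-n})$ for each $n\geq 1$. Then for each $M\geq 1$, as $x\to\infty$,
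$$E\phi(U_x)=\sum_{n=0}^{2M-2}\mu_n(x)\frac{\phi^{(n)}(x)}{n!}+O(x^{\gamma-M}).$$
\end{theorem}

In applications the terms are collected by powers of $x$, as in Ramanujan's Poisson example
\begin{equation}
\label{sqrt}
E\sqrt{U_x}\sim\sqrt{x}\left(1-\frac{1}{8x}-\frac{7}{128x^2}-\cdots\right).
\end{equation}
The outcome is sometimes a convergent series. For the gamma family the expansion of $EU_x^{-1}=1/(x-1)$ converges, although that of $E\log U_x$, the digamma function, does not. The purpose of this note is to find out which families and which functions give convergence.

To state the question precisely, consider finite sums of formal series
\begin{equation}
\label{formal}
\sum_{k=0}^\infty x^{-r-k}P_k(\log x),
\end{equation}
in which the real numbers $r$ are distinct modulo 1 and the $P_k$ are complex polynomials of bounded degree. Such a sum {\it converges} if the coefficients of the $P_k$ are $O(C^k)$ for some $C$, and {\it diverges} otherwise. A function given for large $x$ by a convergent sum of this kind is {\it admissible}. Algebraic functions are admissible, and so are $(x+b)^\alpha$, $\log(x+b)$ and $x\log x$. The {\it Ramanujan series} of an admissible $\phi$ is
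$$R\phi=\sum_{n=0}^\infty \mu_n(x)\frac{\phi^{(n)}(x)}{n!},$$
rearranged in the form (\ref{formal}); each power of $x$ receives finitely many contributions. By Theorem \ref{yu}, $R\phi$ is the asymptotic expansion of $E\phi(U_x)$, whichever bounded Borel values $\phi$ is given on an initial interval.

The arrangement is part of the question. For the binomial family with $p\geq 1/2$ we have $|U_x-x|\leq x$, so that for $\phi(x)=\sqrt{x+1}$ the sum over $n$ converges as it stands, whereas $R\phi$ will turn out to diverge. Also, the sum of a convergent $R\phi$ need not equal $E\phi(U_x)$: in the Poisson case $E(U_x+1)^{-1}=(1-e^{-x})/x$.

A short calculation indicates what governs convergence. Let $\sigma$ be the inverse function of $\psi$. The usual integral for inverse moments (\cite{CDFP, Z}) gives, for $r>0$ and at least formally,
$$EU_x^{-r}=\frac{1}{\Gamma(r)}\int e^{-x\psi(s)}s^{r-1}\,{\rm d}s=\frac{1}{\Gamma(r+1)}\int e^{-xt}\,{\rm d}\big(\sigma(t)^r\big).$$
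Expanding at $t=0$ leads to
\begin{equation}
\label{coef}
Rx^\alpha=\sum_{k=0}^\infty h_k\,(1-\alpha)(2-\alpha)\cdots(k-\alpha)\,x^{\alpha-k},\qquad
\sum_{k=0}^\infty h_kt^k=\left(\frac{\sigma(t)}{t}\right)^{-\alpha},
\end{equation}
which is justified for all real $\alpha$ in the proof of Lemma \ref{crit}. With $\sigma(t)=-\log(1-t)$ we recover (\ref{sqrt}). The factorials in (\ref{coef}) have to be cancelled by the $h_k$, and so the problem becomes one about entire functions of exponential type. This reduction is classical in method; the work lies in deciding which distributions meet the resulting condition. Section 2 gives the results and examples, and Section 3 the proofs.

\section{When the Series Converges}

Polynomials have terminating series for every family. We therefore put
$$\phi_\alpha(x)=\begin{cases}x^\alpha\log x, &\alpha=0,1,2,\ldots,\\ x^\alpha, &\text{for other real }\alpha,\end{cases}
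\qquad S=\{\alpha\in\mathbb R:\ R\phi_\alpha\text{ converges}\}.$$
Let $W$ be the principal branch of the Lambert function, $W(s)e^{W(s)}=s$.

\begin{theorem}
\label{main}
For every family, $S$ is empty, or is $\{\alpha,2\alpha,3\alpha,\ldots\}$ for a single real number $\alpha$ (possibly zero), or is all of $\mathbb R$. Each of these sets, for each real $\alpha$, occurs for some infinitely divisible family. Moreover, $S=\mathbb R$ if and only if
\begin{equation}
\label{lambert}
\psi(s)=W(cs)/c\quad\text{for some }c>0.
\end{equation}
\end{theorem}

Thus convergence for the two functions $\sqrt x$ and $\log x$ identifies the family up to scale. So does convergence for $\sqrt x$ and $1/x$, or for $\phi_\alpha$ and $\phi_\beta$ with $\alpha/\beta$ irrational. Under (\ref{lambert}) we have $\sigma(t)=te^{ct}$, and (\ref{coef}) and its derivative at $\alpha=0$ sum to
$$Rx^\alpha=x(x+c\alpha)^{\alpha-1},\qquad R\log x=\log x-\frac{c}{x}.$$
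The family (\ref{lambert}) itself is known. That $W$ is a Bernstein function was shown by Pakes \cite{P}, who studied the resulting laws and their moments, and by Kalugin, Jeffrey, Corless and Borwein \cite{KJCB}. The expressions $x(x+c\alpha)^{\alpha-1}$ extend the Abel polynomials, and formal extensions of this sort belong to the logarithmic umbral calculus of Loeb and Rota \cite{LR}. The contribution of Theorem \ref{main} is the uniqueness of this family and the list of all the alternatives.

The next two theorems allow an arbitrary admissible function. Fix one member $Y=U_{x_0}$ of the family and write $L(s)=Ee^{-sY}$.

\begin{theorem}
\label{lattice}
Suppose $Y$ takes its values in $\{m,m+1,m+2,\ldots\}$, where $m\geq 0$ is real and $P(Y=m)>0$. If $\phi$ is admissible and $R\phi$ converges, then $\phi$ is a rational function. If in addition $m=0$, then the finite poles of $\phi$ are simple and lie at negative integers.
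\end{theorem}

By a change of scale, the first conclusion holds for lattices of any span. In particular, no lattice family has a convergent series for any nonrational algebraic function.

If $Y$ is bounded, then $L$ is entire of exponential type. It has zeros, since otherwise it would be an exponential and $Y$ would be constant. Let $\nu$ be the greatest common divisor of their multiplicities, let $L_0=L^{1/\nu}$ be the entire root with $L_0(0)=1$, and put, for large $x$,
$$\chi_n(x)=-\int_0^\infty e^{-xs}\,(L_0^n)'(s)\,{\rm d}s,\quad n\geq 1.$$

\begin{theorem}
\label{bounded}
Suppose $Y$ is bounded and $\phi$ is admissible. Then $R\phi$ converges if and only if $\phi$ is a polynomial plus a finite linear combination of $\chi_1,\chi_2,\ldots$.
\end{theorem}

When $\nu=1$ this has a simple reading. If $T_n$ is the $n$th partial sum of independent copies of $Y$, then $\chi_n(x)=E[T_n/(x+T_n)]$. For positive $Y$, symmetry gives $E\chi_n(T_N)=n/(n+N)$. The theorem says that, apart from polynomials, this symmetry is the only source of convergence.

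For shifted powers and logarithms the lattice assumption can be weakened.

\begin{theorem}
\label{atomic}
Suppose the distribution of $Y$ is purely atomic. If $b$ is real and $\alpha$ is a real number other than a negative integer, then the Ramanujan series of $\phi_\alpha(x+b)$ diverges.
\end{theorem}

We do not know whether, for purely atomic nonlattice $Y$, the series must diverge for every admissible function with a branch point at infinity.

Recent work on these expansions deals with a fixed number of terms. See Zacharovas \cite{Za} for the Poisson case, and Abel \cite{A} and Volkov \cite{V} for exponential families. As far as we know, convergence has been settled only in individual cases where the coefficients or the expectation are explicit. Some of these appear in the examples, whose claims are checked at the end of Section 3.

\medskip
{\bf Example 1} For the Poisson, binomial and negative binomial families, an admissible $\phi$ has a convergent series if and only if
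\begin{equation}
\label{classical}
\phi(x)=\text{polynomial}+\sum_{k=1}^N\frac{b_k}{x+k}
\end{equation}
for some $N$ and some constants $b_k$.
\begin{itemize}
\item The expectations of $1/(x+k)$ are those studied by Chao and Strawderman \cite{CS}. Their closed forms account for all the nonpolynomial cases of convergence.
\item The series of $(x+b)^{-r}$, $r\neq 0,-1,-2,\ldots$, diverges unless $r=1$ and $b$ is a positive integer. For $b=0$, explicit coefficients were given by Marciniak and Weso{\l}owski \cite{MW} (for $r=1$), Jones and Zhigljavsky \cite{JZ} (for the Poisson) and \v{Z}nidari\v{c} \cite{Z}. Audenaert \cite{Au} discusses and illustrates the divergence of several such expansions.
\item The series of $\log(x+b)$ diverges for every $b$, and so does (\ref{sqrt}).
\end{itemize}

{\bf Example 2} For the gamma family, $\psi(s)=\log(1+s)$, an admissible $\phi$ has a convergent series if and only if it is a polynomial in $x$ and $1/x$. The classical divergence of the digamma series is one instance.

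\medskip
{\bf Example 3} Two further families show the limits of Theorems \ref{lattice} and \ref{atomic}.
\begin{itemize}
\item Let $U_x$, $x=n/(1-\lambda)$, be the total progeny of $n$ ancestors in a branching process with Poisson offspring of mean $\lambda\in(0,1)$. This is the Borel--Tanner family, and it has $S=\{-1,-2,\ldots\}$. Hence the exception in Theorem \ref{atomic} is needed, as is the condition $m=0$ in the last part of Theorem \ref{lattice}.
\item The compound Poisson family with $\psi(s)=(\sqrt{1+4s}-1)/(\sqrt{1+4s}+1)$ has an atom at zero, yet its analog of (\ref{sqrt}) terminates:
$$R\sqrt x=\sqrt x\left(1-\frac{1}{2x}\right).$$
\end{itemize}

\section{Proofs of Theorems \ref{main}--\ref{atomic}}

Let $\mathcal E$ be the set of finite sums of functions $s^\beta(\log s)^je(s)$, $s>0$, where $\beta$ is real, $j\geq 0$ is an integer, and $e$ is entire of exponential type. A function in $\mathcal E$ continues analytically along every path that avoids 0. If one of its branches extends holomorphically to a neighborhood of 0, then the function is entire of exponential type.

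We use three standard facts about an entire function $f$ of exponential type at most $T$ (see Boas \cite{Bo}). If $f$ has no zeros, it is the exponential of a linear function. If $f$ has period $2\pi i/\kappa$, it is a polynomial in $e^{\kappa t}$ and $e^{-\kappa t}$. If $|f|\leq C$ on the line $\re t=t_0$, then
\begin{equation}
\label{PL}
|f(t)|\leq Ce^{T|\re t-t_0|},\quad t\in\mathbb C.
\end{equation}

Define the Borel transform of the series (\ref{formal}) term by term, by
$$B\big(x^{-r}\log^jx\big)=\left(-\frac{\partial}{\partial r}\right)^j\frac{s^{r-1}}{\Gamma(r)}.$$
Since $1/\Gamma$ has simple zeros at $0,-1,\ldots$ and no others, the kernel of $B$ consists of the polynomials, and $B\phi_\alpha$ is a nonzero multiple of $s^{-\alpha-1}$ for every real $\alpha$. Also $B\phi'=-sB\phi$, so replacing $\phi(x)$ by $\phi(x+b)$ multiplies $B\phi$ by $e^{-bs}$. The first lemma adapts Borel's classical correspondence to our series.

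\begin{lemma}
\label{borel}
A finite sum $\phi$ of series (\ref{formal}) converges if and only if $B\phi$ is the expansion at $0$ of a function $K\in\mathcal E$. In that case, for each $s_0>0$,
\begin{equation}
\label{tail}
\phi(x)-\int_{s_0}^\infty e^{-xs}K(s)\,{\rm d}s
\end{equation}
extends from large positive $x$ to an entire function.
\end{lemma}
{\bf Proof.} For $r\geq 2$ we have $B(x^{-r}P(\log x))=s^{r-1}Q(\log s)/\Gamma(r)$, where
$$Q(\log s)=P(-\partial/\partial\epsilon)\big[s^\epsilon\,\Gamma(r)/\Gamma(r+\epsilon)\big]_{\epsilon=0}.$$
On polynomials of bounded degree, $P\mapsto Q$ is triangular with diagonal entries $\pm1$. Its entries are $O(r)$, by Cauchy's estimate on $|\epsilon|=1$, so the entries of its inverse are bounded by a power of $r$. Hence the coefficients in (\ref{formal}) are $O(C^k)$ for some $C$ exactly when those of the transform are $O(C^k/k!)$ for some $C$. This proves the first assertion.

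For $\phi(x)=x^{-r}$ with $r>0$, the difference (\ref{tail}) is
$$\sum_{n=0}^\infty\frac{(-x)^ns_0^{r+n}}{n!\,(r+n)\Gamma(r)}.$$
This is entire in $(x,r)$, so the formula persists for all $r$ and can be differentiated in $r$. That disposes of any finite number of terms. The terms with exponent at most $-2$ may be integrated one by one when $x$ is large, and for their sum (\ref{tail}) is an integral over $(0,s_0)$, which is entire in $x$. \hfill$\Box$

\begin{lemma}
\label{crit}
Let $\phi$ be admissible and $K=B\phi$. Then $R\phi$ converges if and only if there is $H\in\mathcal E$ with
\begin{equation}
\label{key}
K(s)=H(\psi(s))\,\psi'(s),\quad s>0.
\end{equation}
In that case $H=BR\phi$.
\end{lemma}
{\bf Proof.} For $r>0$ and small $\epsilon>0$ put $f(u)=\int_0^\epsilon e^{-us}s^{r-1}\,{\rm d}s/\Gamma(r)$. The difference $f(u)-u^{-r}$ and its derivatives are exponentially small as $u\to\infty$. By Theorem \ref{yu}, $Rx^{-r}$ is therefore the asymptotic expansion of
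$$Ef(U_x)=\frac{1}{\Gamma(r)}\int_0^{\psi(\epsilon)}e^{-xt}\sigma(t)^{r-1}\sigma'(t)\,{\rm d}t.$$
Watson's lemma gives (\ref{coef}) for $\alpha<0$, and hence for all $\alpha$, as the coefficients on both sides are polynomials in $\alpha$. It also gives
\begin{equation}
\label{subst}
(BR\phi)(t)=(B\phi)(\sigma(t))\,\sigma'(t)
\end{equation}
for $\phi(x)=x^{-r}$, $r>0$. The coefficients of $t^{r-1+k}$ on both sides are entire in $r$, so (\ref{subst}) holds for all $r$. Differentiation in $r$ and formal summation extend it to every admissible $\phi$. Its right side converges for small $t>0$. Now apply Lemma \ref{borel} to $R\phi$, and note that both sides of (\ref{key}) are real analytic on $(0,\infty)$. \hfill$\Box$

\medskip
The families needed for Theorem \ref{main} are obtained by prescribing $\sigma$. Other subordinators whose exponents are inverses of elementary functions are constructed, by a different method, in \cite{BKKK}. We use the following fact (\cite{SSV}, Theorems 6.2 and 5.2). Suppose $\psi\geq0$ on $(0,\infty)$, $\psi(0+)=0$, and $\psi$ has an analytic continuation mapping the upper half-plane $\mathbb H$ into itself. Then $\psi$ is a Bernstein function, and $e^{-x\psi}$ is the Laplace transform of a probability distribution on $[0,\infty)$ for every $x>0$.

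\begin{lemma}
\label{exist}
Let $\eta(t)$ be one of the functions
$$0,\qquad 1-e^{-t},\qquad p\log(1+t/2),\qquad -q\log(1-t)-p\log(1-t/2),$$
where $p>0$ and $q\geq 1$. There is an infinitely divisible family with $\sigma(t)=te^{t+\eta(t)}$.
\end{lemma}
{\bf Proof.} Let $\Delta=\{t:\ \re t>-1,\ 0<\im t<\pi\}$ and $\Lambda(t)=\log t+t+\eta(t)$. In each case $\im\eta\geq 0$ on $\Delta$. We have $\re\Lambda\to-\infty$ as $t\to0$, while $\re\Lambda\to+\infty$ as $t\to\infty$ and, in the last case, as $t\to1$ or $2$. At every other boundary point $\Lambda$ is continuous and $\im\Lambda\notin(0,\pi)$. Indeed, on the lower side $\im\Lambda$ is $0$ or at least $\pi$, because $q\geq1$; on the upper side it is at least $\pi$; and at $t=-1+iy$ it is at least $\pi-\arctan y+y\geq\pi$.

Let $\Sigma$ be the strip $0<\im\zeta<\pi$. It follows that $\Lambda:\Lambda^{-1}(\Sigma)\to\Sigma$ is proper, so all points of $\Sigma$ have the same number of preimages, counted with multiplicity. This number is positive, since $\Lambda(iy)\in\Sigma$ for small $y>0$. It is at most one, since the preimages of a point far to the left lie near 0, where $\sigma=e^\Lambda$ is univalent. Hence $\psi(s)=\Lambda^{-1}(\log s)$ is a holomorphic map of $\mathbb H$ into $\Delta\subset\mathbb H$.

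Put $t^*=1$ in the last case and $t^*=\infty$ otherwise. Then $\sigma$ maps $[0,t^*)$ onto $[0,\infty)$ with positive derivative. Points of $\mathbb H$ close to a given point of $[0,t^*)$ satisfy $\sigma\in\mathbb H$ and $0<\im\Lambda<2\pi$, and so lie in $\Lambda^{-1}(\Sigma)$. Thus $\psi$ continues the real inverse of $\sigma$, and is a Bernstein function. It is holomorphic in a disc $|s|<\delta$. As the Laplace transform of a positive measure is singular at its abscissa of convergence, (\ref{family}) holds for $s>-\delta$. Finally, $\sigma'(0)=1$ and $\sigma''(0)>0$. \hfill$\Box$

\medskip
{\bf Proof of Theorem \ref{main}.} Put $\ell(t)=\log(\sigma(t)/t)$, which is holomorphic near 0 with $\ell(0)=0$ and $\ell'(0)>0$. By Lemma \ref{crit}, $\alpha\in S$ if and only if $\sigma^{-\alpha-1}\sigma'$ extends to an element of $\mathcal E$. This function is $1/t+\ell'$ for $\alpha=0$, and $-\alpha^{-1}\sum_k(k-\alpha)h_kt^{k-\alpha-1}$ otherwise. Consequently $0\in S$ if and only if $\ell$ is entire of exponential type, and a nonzero $\alpha$ is in $S$ if and only if $e^{-\alpha\ell}$ is entire of exponential type.

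If $S$ has no nonzero element, it is $\emptyset$ or $\{0\}$. Otherwise take $\beta\in S\setminus\{0\}$ and put $h=e^{-\beta\ell}$. If $h$ has no zeros, then $\ell(t)=ct$ with $c>0$. This is (\ref{lambert}), and (\ref{lambert}) gives $S=\mathbb R$.

Suppose instead that $h$ has zeros, with multiplicities $n_j$, and let $d$ be their greatest common divisor. Put $\alpha=\beta/d$. The function $e^{-\alpha\ell}=h^{1/d}$ is entire of exponential type, so $S$ contains $\alpha,2\alpha,\ldots$. The meromorphic function $\ell'=-h'/(\beta h)$ has poles with residues $-n_j/\beta$, so $0\notin S$. If $\gamma\in S$, the residues $\gamma n_j/\beta$ of the logarithmic derivative of $e^{-\gamma\ell}$ must be positive integers. Since $d$ is an integer combination of finitely many $n_j$, the number $\gamma/\alpha=\gamma d/\beta$ is a positive integer. Hence $S=\{\alpha,2\alpha,\ldots\}$.

It remains to realize each set. The Poisson family has $S=\emptyset$, because $\ell'$ is not meromorphic at $t=1$. In Lemma \ref{exist} we have $\ell=t+\eta$. The first choice of $\eta$ gives $S=\mathbb R$. The second gives $0\in S\neq\mathbb R$, and so $S=\{0\}$. For $\alpha<0$ take the third, with $p=-1/\alpha$. For $\alpha>0$ take the fourth, with $p=1/\alpha$ and $q=n/\alpha$, where $n\geq\alpha$ is an integer. Then $e^{-\alpha\ell}$ equals
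$$e^{-\alpha t}(1+t/2)\qquad\text{or}\qquad e^{-\alpha t}(1-t)^n(1-t/2),$$
respectively. Each has a simple zero, so $S=\{\alpha,2\alpha,\ldots\}$. \hfill$\Box$

\medskip
For a lattice family we shall express $R\phi$, up to entire functions, as a sum of translates of $\phi$, and solve for $\phi$ by Cramer's rule. The next lemma provides enough independent equations.

\begin{lemma}
\label{rank}
Let $u\not\equiv0$ be holomorphic near $0$ with $u(0)=0$, and define polynomials $p_n$ by $e^{-yu(z)}=\sum_{n\geq0}p_n(y)z^n$. For each integer $J\geq 0$, the vectors
$$\big(p_{N+j}(w-N)\big)_{-J\leq j\leq J},\quad N=J+1,J+2,\ldots,$$
span $\mathbb C(w)^{2J+1}$ over the field $\mathbb C(w)$ of rational functions.
\end{lemma}
{\bf Proof.} Otherwise there are polynomials $b_j(w)$, not all zero, such that
$$q_N(w)=\sum_{|j|\leq J}b_j(w)\,p_{N+j}(w-N)$$
vanishes for all $N>J$. With the convention $p_n=0$ for $n<0$, it also vanishes for $N<-J$. Use $\zeta=ze^{-u(z)}$ as a coordinate near 0. For every integer $N$,
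$$p_{N+j}(w-N)=\operatorname*{Res}_{z=0}\ \zeta^{-N}z^{-j}e^{-wu(z)}\,\frac{{\rm d}z}{z}.$$
Computing the residue in the coordinate $\zeta$ identifies the $q_N$ as Laurent coefficients:
$$e^{-wu(z)}\,\frac{\zeta}{z}\,\frac{{\rm d}z}{{\rm d}\zeta}\sum_{|j|\leq J}b_j(w)z^{-j}=\sum_{|N|\leq J}q_N(w)\zeta^N$$
for all $w$, and all $z$ in a fixed punctured disc. Choose $z$ there so that $u(z)\neq0$ and $\sum_j b_j(w)z^{-j}$ is a nonzero polynomial in $w$. The right side is then a polynomial in $w$ and the left side is not. \hfill$\Box$

\medskip
{\bf Proof of Theorem \ref{lattice}.} Put $a=m/x_0$, $c_0=-x_0^{-1}\log P(Y=m)>0$ and $z=e^{-s}$. For sufficiently large $s_0$,
$$\psi(s)=as+c_0+v(z),\quad \re s\geq s_0,$$
where $v$ is holomorphic with $|v|<c_0$ in a neighborhood of the disc $|z|\leq e^{-s_0}$, and $v(0)=0$. Nondegeneracy means that $v\not\equiv0$. Take $K$ and $H$ from Lemma \ref{crit} and set
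$$F(y)=\int_{s_0}^\infty e^{-ys}K(s)\,{\rm d}s.$$
By Lemma \ref{borel}, $\phi-F$ is entire.

Suppose first that $m=0$. By (\ref{key}), $K(s)=-zv'(z)H(c_0+v(z))=\sum_{n\geq1}k_nz^n$, with absolute convergence for $|z|\leq e^{-s_0}$. Hence
$$F(y)=\sum_{n=1}^\infty k_n\frac{e^{-s_0(y+n)}}{y+n}.$$
So $\phi$ is meromorphic in the plane, with at most simple poles at negative integers. Being admissible, it is holomorphic and of polynomial growth for large $|y|$, and is therefore rational.

Now let $m>0$, and define $p_n$ as in Lemma \ref{rank} with $u=v/a$. For large positive $y$, (\ref{key}) gives
\begin{equation}
\label{shift}
G(y):=e^{c_0y/a}\int_{\psi(s_0)}^\infty e^{-yt/a}H(t)\,{\rm d}t=\int_{s_0}^\infty e^{-ys}e^{-yu(z)}K(s)\,{\rm d}s=\sum_{n=0}^\infty p_n(y)F(y+n).
\end{equation}
Choose $\rho$ so that the series $\phi(y)$ and $(R\phi)(y/a)$ converge for $|y|>\rho$, and so that $\int_{s_0}^\infty e^{-\rho s}|K(s)|\,{\rm d}s<\infty$. By Lemma \ref{borel}, $F$ and $G$ continue along every path in $|y|>\rho$. This is where convergence of $R\phi$ is used. We also have
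$$|F(y)|\leq Ce^{-s_0\re y}\quad(\re y\geq\rho),$$
and $\sum_n|p_n(y)|e^{-ns_0}$ converges locally uniformly in $\mathbb C$. Hence, on any bounded set, the last series in (\ref{shift}) converges uniformly once finitely many terms are removed. In particular $G(y)=\sum_np_n(y)F(y+n)$ remains true on $\{\re y>\rho\}\cup\{\im y>\rho\}$. We use the branches of $F$ and $G$ so obtained on $\im y>\rho$. Each continues holomorphically down any vertical strip that misses the disc $|y|\leq\rho$.

Let $V$ be the strip $|\re w|<\rho+1$, and fix an integer $J\geq2\rho+1$. For $N>J$, and for $w\in V$ with $\im w>\rho$,
$$\sum_{|j|\leq J}p_{N+j}(w-N)F(w+j)=G(w-N)-\sum_{j\geq-N,\ |j|>J}p_{N+j}(w-N)F(w+j).$$
The strips $V+j$ with $|j|>J$ miss the disc, so the right side extends holomorphically to all of $V$. By Lemma \ref{rank} we can choose $2J+1$ values of $N$ for which these equations in the unknowns $F(w+j)$, $|j|\leq J$, have a nonzero polynomial as determinant. By Cramer's rule $F$, and hence $\phi$, extends meromorphically from the top of $V$ to all of $V$.

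The strip $V$ contains the disc $|w|<\rho+1$. The continuation of $\phi$ around the annulus $\rho<|w|<\rho+1$ is therefore single valued, and $\phi$ is meromorphic in the whole plane. As before, it is rational. \hfill$\Box$

\begin{lemma}
\label{zero}
Suppose (\ref{key}) holds with $K,H\in\mathcal E$. Let $s_1$ be a zero of $L$ of multiplicity $k$, and assume that $\re s_1>0$ or that $L$ is entire. Then $K$ and $H$ are entire of exponential type, and $H$ has period $2\pi ik/x_0$.
\end{lemma}
{\bf Proof.} Join a point of $(0,\infty)$ to a point near $s_1$ by a path in the domain of $L$ along which $L\neq0,1$. Then $\psi=-x_0^{-1}\log L$ continues along the path, and neither $s$ nor $\psi(s)$ vanishes there, so (\ref{key}) continues too. On a small punctured disc about $s_1$ we have $\re\psi>0$, so only one branch $H_1$ of $H$ on the right half-plane is involved. A circuit of $s_1$ leaves $K$ and $\psi'$ unchanged and alters $\psi$ by $\pm2\pi ik/x_0$. Thus $H_1(t)=H_1(t+2\pi ik/x_0)$ for $\re t>0$. The right side extends holomorphically across $t=0$, so $H$ is entire. By (\ref{key}), $K$ is holomorphic at 0, and is entire as well. \hfill$\Box$

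\medskip
{\bf Proof of Theorem \ref{bounded}.} Put $\kappa=x_0/\nu$, so that $L_0=e^{-\kappa\psi}$. As $L_0$ is entire of exponential type, $\chi_n$ is admissible and $B\chi_n=-(L_0^n)'$. This satisfies (\ref{key}) with $H(t)=n\kappa e^{-n\kappa t}$, so $R\chi_n$ converges.

Conversely, suppose $R\phi$ converges. Lemma \ref{zero}, applied at every zero of $L$, shows that $K$ and $H$ are entire of exponential type and that $H$ has period $2\pi i/\kappa$. Hence $H(t)=\sum_{|n|\leq N}b_ne^{-n\kappa t}$ and
$$K=-\kappa^{-1}\sum_{|n|\leq N}b_nL_0^{n-1}L_0'.$$
At a zero of $L_0$ the functions $L_0^{n-1}L_0'$ with $n\leq0$ have poles of distinct orders. So $b_n=0$ for $n\leq0$, and $K$ is a linear combination of the $B\chi_n$. The kernel of $B$ accounts for the polynomial. \hfill$\Box$

\medskip
{\bf Proof of Theorem \ref{atomic}.} Suppose the series converges. Up to a constant factor, $K(s)=s^\beta e^{-bs}$ with $\beta=-\alpha-1\notin\{0,1,2,\ldots\}$. This is not entire, so by Lemma \ref{zero} $L$ has no zeros in $\re s>0$.

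We first show that $Y$ has an atom at the left end of its support. The function $|L|$ is bounded away from zero on the line $\re s=1$. Indeed, suppose $L(1+i\theta_k)\to0$. Along a subsequence, $e^{-i\theta_ky}$ tends to a limit $\omega(y)$ of modulus one for every atom $y$. Then $L(s+i\theta_k)$ tends uniformly on $\re s>0$ to $E[\omega(Y)e^{-sY}]$. The limit vanishes at $s=1$, but not identically, by uniqueness of Laplace transforms. This contradicts Hurwitz's theorem.

The nonnegative harmonic function $-\log|L|$ on $\re s>1$ thus has bounded continuous boundary values. By the Herglotz representation it equals $m\re s+O(1)$ for some $m\geq0$. So $Ee^{-s(Y-m)}$ stays between positive constants as $s\to\infty$, which means that $Y\geq m$ almost surely and $P(Y=m)>0$.

Define $a$ and $c_0$ as in the proof of Theorem \ref{lattice}, and put
$$D(s)=\psi(s)-as=-x_0^{-1}\log Ee^{-s(Y-m)}.$$
As $\re s\to\infty$ we have $D\to c_0>0$ and $D'\to0$, uniformly in $\im s$. By Dirichlet's approximation theorem there are $\tau_k\to\infty$ with $e^{-i\tau_ky}\to1$ for every atom $y$. Hence, uniformly on some right half-plane,
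\begin{equation}
\label{recur}
D(s+i\tau_k)\to D(s),\qquad D'(s+i\tau_k)\to D'(s).
\end{equation}
If $a=0$, then (\ref{key}), continued to that half-plane, gives $K(s+i\tau_k)\to K(s)$ for large real $s$. This is false, since $|K(s+i\tau_k)|=|s+i\tau_k|^\beta e^{-bs}$ and $\beta\neq0$.

Let $a>0$, and work on a closed right half-plane where $D$ is bounded, $|D'|\leq a/2$ and (\ref{recur}) holds. For large $\re t$ the map $s\mapsto(t-D(s))/a$ is a contraction of this half-plane. So $\sigma$ continues to a right half-plane, where
$$a\sigma(t)=t+A(t),\qquad A=-D\circ\sigma.$$
From (\ref{recur}) and $|\psi(s)-\psi(s')|\geq a|s-s'|/2$ we get $\sigma(t+ia\tau_k)-\sigma(t)-i\tau_k\to0$ uniformly. Put $Q=e^{-bA/a}\sigma'$. We may now fix a half-plane $\re t\geq t_0$ on which $A$ and $Q$ are bounded, $Q\neq0$, $|A/t|\leq1/2$, and
$$A(t+ia\tau_k)\to A(t),\qquad Q(t+ia\tau_k)\to Q(t).$$

By (\ref{key}), $H=\sigma^\beta e^{-b\sigma}\sigma'$. The function $f(t)=a^\beta e^{bt/a}t^{-\beta}H(t)$ lies in $\mathcal E$ and is holomorphic at 0. It is therefore entire, of exponential type at most $T$, say. On the half-plane,
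$$f=Q\,(1+A/t)^\beta=\sum_{j=0}^\infty\binom{\beta}{j}QA^j\,t^{-j}.$$
We claim that every $QA^j$ extends to an entire function of exponential type at most $T$. Given this for all smaller indices,
$$f_j=t^jf-\sum_{n<j}\binom{\beta}{n}QA^n\,t^{j-n}$$
is entire of type at most $T$, and equals $\binom{\beta}{j}QA^j+O(1/|t|)$ on the half-plane. So $f_j$ and all its translates $f_j(t+ia\tau_k)$ satisfy (\ref{PL}) with one constant. By Montel's theorem a subsequence of the translates converges to an entire function satisfying (\ref{PL}), and on the half-plane the limit is $\binom{\beta}{j}QA^j$. Since $\binom{\beta}{j}\neq0$, the claim follows.

In particular $A=(QA)/Q$ is meromorphic in the plane. Let $C_1$ and $C_2$ bound $|Q|$ and $|A|$ on $\re t=t_0$. Applying (\ref{PL}) to $QA^j$ gives
$$|Q(t)|\,|A(t)|^j\leq C_1C_2^j\,e^{T|\re t-t_0|},\quad j=0,1,\ldots.$$
Letting $j\to\infty$, we find $|A|\leq C_2$ wherever $Q\neq0$. By Liouville's theorem $A$ is constant. Then $\psi$ is linear, contrary to nondegeneracy. \hfill$\Box$

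\medskip
{\bf Verification of the examples.} In Example 1, the form (\ref{classical}) is necessary by Theorem \ref{lattice}. For the Poisson family, and for the binomial and negative binomial families with success probability $p=1-q$, the function $z(t)=e^{-\sigma(t)}$ is, respectively,
$$1-t,\qquad (e^{-pt}-q)/p,\qquad (1-pe^{qt/p})/q.$$
For $\phi(x)=1/(x+k)$ we have $K(s)=e^{-ks}$, and (\ref{key}) holds with $H=-z^{k-1}z'\in\mathcal E$. So (\ref{classical}) is also sufficient.

In Example 2, (\ref{key}) reads $H(t)=e^tK(e^t-1)$, and this lies in $\mathcal E$ if $K$ is a polynomial. Conversely, let $H\in\mathcal E$ and continue the identity through $\re t>0$ towards $t=2\pi i$. Since $H$ is holomorphic there, a branch of $K$ is holomorphic at 0, so $K$ is entire. Then $H$ is entire of exponential type with period $2\pi i$, which forces $K$ to be a polynomial. Finally, $K$ is a polynomial exactly when $\phi$ is a polynomial in $x$ and $1/x$.

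In Example 3, the branching equation $L=e^{-s+\lambda(L-1)}$ gives $\sigma(t)=\theta-\lambda(1-e^{-\theta})$ with $\theta=t/(1-\lambda)$. This is entire of exponential type, so $S$ contains the negative integers; by Theorem \ref{atomic} it contains nothing else. The second exponent is the composition of the Bernstein functions $s/(s+2)$ and $\sqrt{1+4s}-1$. Its inverse is $\sigma(t)=t/(1-t)^2$, and (\ref{coef}) applies with $(\sigma/t)^{-1/2}=1-t$.

\end{document}
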